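# A short proof of an oracle inequality for the ordered-weighted LASSO

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C55

**Keywords:** Ordered-weighted LASSO, Oracle inequality, Compatibility condition

## Abstract

The ordered-weighted LASSO (OWL) is a shrinkage estimator designed for correlated predictors. Sun (2025) gives an oracle inequality for it under sub-Gaussian tails, i.i.d. centered regressor-error products, sparsity, a compatibility condition and prescribed rates for the two tuning parameters. This note gives a shorter, self-contained proof under the same hypotheses. At those rates the OWL weights are nearly equal, so fixing their order reduces the problem to a single coordinatewise estimate. The proof keeps the leading constant, removes the remainder term of the original bound and makes the probability explicit.

## 1. Introduction

Penalized least squares is a standard tool for regressions with many candidate predictors. Its best-known form, the LASSO (Tibshirani, 1996), can be unstable when predictors are strongly correlated. One remedy is to penalize each coefficient according to the rank of its magnitude. Bondell and Reich (2008) do so with linearly decreasing weights. General decreasing weights give the estimator known as SLOPE (Bogdan et al., 2015) or OWL (Figueiredo and Nowak, 2016). For linear weights and sub-Gaussian data, Sun (2025, Theorem 2.1) bounds the prediction and estimation errors by the usual LASSO term plus a remainder proportional to the $\ell_1$ norm of the true coefficients.

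Several general analyses of such penalties are available. Van de Geer (2014) proves oracle inequalities for weakly decomposable norms, and Stucky and van de Geer (2017) extend them to the square-root loss, with the sorted penalty as an example. Bellec et al. (2018) obtain minimax rates for SLOPE under a restricted eigenvalue type condition. In compressed sensing, Ahsen and Vidyasagar (2014) control the sorted penalty through the ratio of its extreme weights.

This note shows that Sun's theorem needs very little machinery. Its hypotheses force the ratio of the extreme weights to tend to one. Once the weights are assigned in the order of the true coefficients, their small spread can be absorbed together with the noise, one coordinate at a time. No remainder arises, and the rest of the deterministic argument takes one line.

The ingredients are not new. Bounding the sorted penalty by a fixed permutation of its weights is a device found in Bellec et al. (2018, Eq. (2.3) and Appendix A). The route from the basic inequality through a cone to the final bound is the classical LASSO argument (Bunea et al., 2007; Bühlmann and van de Geer, 2011, Section 6.2). The probability estimate is the exponential moment argument behind Bernstein's inequality. The contribution is to observe that these suffice at Sun's tuning rates, with no loss in the constant.

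Section 2 states the result, Section 3 compares the proof with earlier ones, and Section 4 concludes. The assumptions are in Appendix A and the complete proof is in Appendix B.

## 2. Method

### 2.1. Baseline model

Let $y=Xb^0+\epsilon$, where $X$ is an $N\times K$ matrix and $b^0$ has $S\ge1$ non-zero entries. Write $\hat\Sigma=X'X/N$. An OWL estimator is any

$$
\hat b\in\arg\min_b\Big(\|y-Xb\|_2^2+\sum_{j=1}^K\omega_j|b|_{[j]}\Big),
\qquad \omega_j=\lambda_1+\lambda_2(K-j), \tag{1}
$$

where $\lambda_1>0$, $\lambda_2\ge0$, and $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ are the sorted absolute entries of $b$.

### 2.2. Statistical properties

The tail constants $c_1,c_2$ and the compatibility constant $\phi_0$ are defined in Appendix A.

**Theorem 2.1** (*Oracle inequality*). *Suppose Assumptions 1–3 hold and $N,K\to\infty$. Fix $\kappa>8(1+2c_1)/c_2$, put $\lambda_0=\kappa\sqrt{(\log K)/N}$, and take*

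$$
\frac{\lambda_1}{N}=2\lambda_0,\qquad \frac{\lambda_2}{N}=O\Big(\frac{S\log K}{NK}\Big).
$$

*Then, for all sufficiently large $N$ and $K$, with probability at least $1-2K^{1+2c_1-c_2\kappa/8}\to1$, every minimizer in (1) satisfies*

$$
(\hat b-b^0)'\hat\Sigma(\hat b-b^0)+\frac{\lambda_1}{N}\|\hat b-b^0\|_1
\le 4\Big(\frac{\lambda_1}{N}\Big)^2\frac{S}{\phi_0^2}. \tag{2}
$$

**Proof.** See Appendix B.

The conclusion of Sun (2025, Theorem 2.1) is

$$
(\hat b-b^0)'\hat\Sigma(\hat b-b^0)+\frac{\lambda_1}{N}\|\hat b-b^0\|_1
\le 4\Big(\frac{\lambda_1}{N}\Big)^2\frac{S}{\phi_0^2}+2\frac{\lambda_2}{N}(K-1)\|b^0\|_1. \tag{3}
$$

It follows from (2) because the last term is non-negative. The assumptions do not restrict $\|b^0\|_1$, so that term can dominate (3).

## 3. Comparison with earlier proofs

Sun's proof replaces all weights by the smallest one at $\hat b$ and by the largest one at $b^0$. The mismatch creates the remainder in (3), which is then carried through a deterministic argument of fourteen numbered displays. The probability bound is taken from a Bernstein inequality (Vershynin, 2012, Corollary 5.17).

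Appendix B uses the same weight at $\hat b_j$ and $b_j^0$. Its deterministic argument has two displays after the set-up, and it quotes no concentration theorem. Its noise threshold is half of Sun's. This affects only how large $\kappa$ must be, which the original theorem leaves open.

Avoiding the remainder also settles a further point. The usual compatibility condition applies only to vectors in a cone, and Sun's inequality (C.11) does not place $\hat b-b^0$ in that cone. For $S<K$ this is harmless under the condition as printed there, but that version forces $K\le N$ (see Appendix A). In Appendix B membership of the cone is immediate, so the usual condition suffices and $K>N$ is allowed.

The general theories cited in Section 1 deliver more in other directions, such as bounds under misspecification, but they are longer routes to (3). The proof of van de Geer (2014, Theorem 4.1), for example, uses dual norms, a norm-specific eigenvalue, a convexity lemma and a case analysis. One would still have to verify weak decomposability, convert the constants and bound the noise.

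A useful benchmark is the case $\lambda_2=0$. Any proof of (3) must establish the textbook LASSO inequality (Bühlmann and van de Geer, 2011, Theorem 6.1), which is that case. The main argument below adds only two observations to what the LASSO itself needs: the weights lie in a short interval, and sorting can only increase the weighted sum.

## 4. Conclusion

Under the assumptions and tuning rates of Sun (2025), the OWL estimator obeys the LASSO oracle inequality with the same constant and for the same reason. The remainder in (3) is unnecessary in that regime. Appendix C, which is not used in the proof, shows that (3) remains valid for every $\lambda_2\ge0$ under the usual compatibility condition.

## Appendix A. Notations and assumptions

Let $X_i^{(j)}$ be the $(i,j)$ entry of $X$, and put $\zeta_{i,j}=\epsilon_iX_i^{(j)}$ and $\zeta_j=\sum_{i=1}^N\zeta_{i,j}$. For an index set $s$, the vector $b_s$ agrees with $b$ on $s$ and is zero elsewhere. The support of $b^0$ is $s_0$.

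**Assumption 1** (*Random variables*). For each $j$, the variables $\zeta_{1,j},\dots,\zeta_{N,j}$ are i.i.d. with mean zero. There are fixed $c_1,c_2>0$ such that both $\mathbb P(|X_i^{(j)}|>a)$ and $\mathbb P(|\epsilon_i|>a)$ are at most $c_1e^{-c_2a^2}$ for all $i,j$ and $a>0$.

**Assumption 2** (*Sparsity*). $S\sqrt{(\log K)/N}\to0$.

**Assumption 3** (*Compatibility*). There is $\phi_0>0$ such that

$$
b'\hat\Sigma b\ge\phi_0^2\|b_s\|_1^2/S
\quad\text{whenever}\quad\|b_{s^c}\|_1\le3\|b_s\|_1, \tag{A.1}
$$

either (a) for $s=s_0$, or (b) for every $s$ with $|s|<K$.

Assumptions 1, 2 and 3(b) are those of Sun (2025). Version (a) is the usual compatibility condition, and (b) implies it whenever $S<K$.

Version (b) is restrictive. For $K\ge2$, any $b\ne0$ satisfies the cone constraint in (A.1) if $s$ omits just one entry of smallest magnitude. Hence (b) makes $\hat\Sigma$ positive definite, which requires $K\le N$.

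## Appendix B. Proof of Theorem 2.1

**Proof.** Write

$$
r=\sqrt{\tfrac{\log K}{N}},\quad \delta=\hat b-b^0,\quad Q=\delta'\hat\Sigma\delta,\quad u=\|\delta_{s_0}\|_1,\quad v=\|\delta_{s_0^c}\|_1 .
$$

By Assumption 2, $\lambda_2(K-1)/N=O(Sr^2)=o(\lambda_0)$. So for large $N$ and $K$ we have $r\le1$ and

$$
2\lambda_0\le\omega_j/N\le\tfrac52\lambda_0\quad\text{for all }j. \tag{B.1}
$$

Let $E$ be the event that $2|\zeta_j|/N\le\lambda_0/2$ for all $j$.

*Step 1: the inequality on $E$.* Label the columns of $X$ so that $|b^0_1|\ge\dots\ge|b^0_K|$. The penalty at $b^0$ then equals $\sum_j\omega_j|b_j^0|$. The penalty at $\hat b$ is at least $\sum_j\omega_j|\hat b_j|$, since swapping two entries so that the larger gets the larger weight never lowers the sum. Comparing the objective in (1) at $\hat b$ and at $b^0$ therefore gives

$$
Q\le\sum_{j=1}^K\Big[\frac{2\zeta_j}{N}\delta_j+\frac{\omega_j}{N}\big(|b_j^0|-|\hat b_j|\big)\Big]\le3\lambda_0u-\lambda_0v. \tag{B.2}
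$$

Indeed, by (B.1) the $j$th bracket is at most $(\frac12+\frac52)\lambda_0|\delta_j|$ for $j\in s_0$. For $j\notin s_0$, where $b_j^0=0$, it is at most $(\frac12-2)\lambda_0|\delta_j|\le-\lambda_0|\delta_j|$.

Since $Q\ge0$, (B.2) gives $v\le3u$. Thus $Q\ge\phi_0^2u^2/S$, by (A.1) with $s=s_0$. Doubling (B.2), adding $2\lambda_0(u+v)-Q$ to both sides and maximizing over $u$, we obtain

$$
Q+2\lambda_0(u+v)\le8\lambda_0u-Q\le8\lambda_0u-\frac{\phi_0^2u^2}{S}\le\frac{16\lambda_0^2S}{\phi_0^2}. \tag{B.3}
$$

This is (2), because $\lambda_1/N=2\lambda_0$.

*Step 2: the probability of $E$.* Put $Z=c_2\zeta_{i,j}/2$. If $e^{|Z|}>t>1$, then $\epsilon_i^2$ or $(X_i^{(j)})^2$ exceeds $2(\log t)/c_2$, which has probability at most $2c_1t^{-2}$. Integrating over $t>1$ gives $\mathrm E(e^{|Z|}-1)\le2c_1$.

As $r\le1$, the exponential series gives $e^{\pm rZ}\le1\pm rZ+r^2(e^{|Z|}-1)$. Using $\mathrm EZ=0$ and independence over $i$,

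$$
\mathrm E\,e^{\pm rc_2\zeta_j/2}\le(1+2c_1r^2)^N\le K^{2c_1}. \tag{B.4}
$$

If $E$ fails, one of these $2K$ exponentials exceeds $e^{rc_2N\lambda_0/8}=K^{c_2\kappa/8}$. Markov's inequality and a union bound give $\mathbb P(E^c)\le2K^{1+2c_1-c_2\kappa/8}$.

*The boundary case.* Step 1 used (A.1) with $s=s_0$, which is available unless $S=K$ and only version (b) is assumed. In that case $v=0$, and we apply (A.1) to $\delta$ with $s$ omitting one entry of smallest magnitude. Then $\|\delta_s\|_1^2\ge(1-1/K)^2u^2\ge\frac{15}{16}u^2$ for $K\ge32$. With (B.2) this gives $\frac{15}{16}\phi_0^2u^2/S\le Q\le3\lambda_0u$. Hence $Q+2\lambda_0u\le5\lambda_0u\le16\lambda_0^2S/\phi_0^2$, which is again (2). □

## Appendix C. Larger values of $\lambda_2$

The rate for $\lambda_2$ was used only in (B.1). Without it, the bound with the remainder still holds.

**Proposition C.1.** *Suppose Assumption 3(a) holds, $\lambda_1/N=2\lambda_0$ and $\lambda_2\ge0$. Then (3) holds on the event $E$.*

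**Proof.** Keep the notation of Appendix B, and put $\mu=\lambda_2(K-1)/N$ and $R=\mu\|b^0\|_1$.

Suppose $v\le3u$. Since $0\le\omega_j/N-2\lambda_0\le\mu$, the first inequality of (B.2) gives $Q\le3\lambda_0u-\lambda_0v+R$. The computation (B.3) then goes through with the extra term $2R$, which is (3).

Suppose $v>3u$. Then $\|b^0\|_1-\|\hat b\|_1\le u-v\le-\|\delta\|_1/2$. The numbers $\omega_j/N$ have mean $\bar w=2\lambda_0+\mu/2$ and maximum $\bar w+\mu/2$. So the penalty divided by $N$ is at most $\bar w\|b^0\|_1+R/2$ at $b^0$. At $\hat b$ it is at least its average over all assignments of the weights, namely $\bar w\|\hat b\|_1$, a bound noted by Zeng and Figueiredo (2014). Therefore

$$
Q\le\frac{\lambda_0}{2}\|\delta\|_1-\frac{\bar w}{2}\|\delta\|_1+\frac R2\le-\frac{\lambda_0}{2}\|\delta\|_1+\frac R2 .
$$

Thus $4Q+2\lambda_0\|\delta\|_1\le2R$, which implies (3). □
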